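# Exact Weights for the Lambda Knuth–Bendix Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The λKBO treats the weight of a variable applied to functional arguments as an unknown. We give a symbolic weight that is exact at all simple types. Over a sufficiently rich signature, such as any containing the Skolem symbol $\mathsf{diff}$, two monomorphic terms have the same symbolic weight if and only if they weigh the same under every grounding substitution. For natural number weights and terms in $\eta$-long $\beta$-normal form, this is decidable in polynomial time, with no bound on the order of the types. The decision procedure extends to polymorphic terms if arguments added by type instantiation have coefficient 1.

## 1. Introduction

A Knuth–Bendix order compares terms by weight before it looks at their shape. To do so for nonground terms, it needs an expression for the weight of an arbitrary instance. At first order, a linear expression suffices. Becker et al. [2] use polynomials to cover applied variables in $\lambda$-free terms, and the λKBO of Bentkamp, Blanchette, and Hetzenberger [3] carries this idea over to $\lambda$-terms modulo $\beta\eta$.

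The λKBO's arithmetic stops at functional arguments. In $y\,(\lambda x.\,t)$, instantiating $y$ can trigger a cascade of $\beta$-reductions, so the whole term receives a single indeterminate. Some of these indeterminates are then merged by a normalization function, and further merging is suggested in [3, Remark 4.4]. This raises a question: *When do two terms weigh the same under all substitutions, and can a prover afford to find out?*

The answer is delicate. Some distinct closed terms without constants cannot be told apart by weight in any context (Example 6.3). On the other hand, the normalization function of [3] already merges too much (Example 6.2). Moreover, instantiation can increase weights nonelementarily, and equivalence in all contexts is undecidable for a language as small as finitary PCF [10].

We answer the question for signatures satisfying a richness condition (R), which holds whenever $\mathsf{diff}$ is present. We first describe how a ground term of any type acts on weights (Sect. 3). This leads to polynomials whose indeterminates bind variables. Two monomorphic terms weigh the same under all substitutions exactly when their polynomials are equal (Sect. 4). Under the usual restriction on argument coefficients, a problem with $m$ type variables reduces to $3m+1$ monomorphic problems (Sect. 5). For natural number weights and $\eta$-long $\beta$-normal terms, the polynomials can be compared in polynomial time (Sect. 7). We also obtain a test for weight inequalities, which is sufficient but not necessary.

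We know of no earlier decision procedure for this problem at arbitrary types, but several ingredients are borrowed. Measuring typed terms by numerical functionals goes back to Gandy [9] and de Vrijer [14], and our functions $\mathrm{wt}$ and $\mathrm{idx}$ follow the pattern of normalization by evaluation [4]. Our profiles are a linear form of the Diller–Nahm interpretation [7], in Pédrot's multiset presentation [12]. The completeness proof combines generic arguments, as in Friedman [8] and Statman [13], with counting in the style of Lovász [11]. The closest analogue of its conclusion is Chaudhuri and Vardi's theorem that conjunctive queries are equivalent under bag semantics exactly when they are isomorphic [6]. That criterion is as hard as graph isomorphism, whereas the monomials of $\lambda$-terms turn out to be forests. Blondeau-Patissier and Clairambault [5] study another observation that forgets the order of events, the positions of a strategy. Unlike weights, positions determine a pure term.

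## 2. Preliminaries

We use the terms of [3], with names for bound variables. Terms are kept in $\eta$-long $\beta$-normal form and, until Sect. 5, contain no type variables. Every type has the form $\bar\tau_n\to\kappa$, where $\kappa$ is a *base* (nonfunctional) type. A symbol's parameters contain no variables bound outside them and have no weight. We regard them as part of the symbol and never descend into them. Leaking De Bruijn indices count as bound variables.

Symbol weights $w(\mathsf f)$, argument coefficients $k(\mathsf f,i)$, and the constants $w_\lambda,w_{\mathsf{db}}$ are positive natural numbers or, more generally, positive ordinals below $\epsilon_0$ with the Hessenberg operations. For a bound variable $x$, put $w(x)=w_{\mathsf{db}}$ and $k(x,i)=1$. The ground weight is given by
$$\mathcal W_{\mathsf g}(h\,\bar t)=w(h)+\sum_i k(h,i)\,\mathcal W_{\mathsf g}(t_i),\qquad \mathcal W_{\mathsf g}(\lambda x.\,t)=w_\lambda+\mathcal W_{\mathsf g}(t).$$

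**Definition 2.1.** Terms $s,t$ are *weight-equivalent*, written $s\sim t$, if $\mathcal W_{\mathsf g}(s\theta)=\mathcal W_{\mathsf g}(t\theta)$ for every grounding substitution $\theta$.

We assume the following throughout:

> **(R)** Every base type has a ground term, and for all base types $\kappa_1,\kappa_2,\kappa$ there is a ground term $\lambda x\,y.\,u:\kappa_1\to\kappa_2\to\kappa$ such that both $x$ and $y$ occur in $u$.

With one base type, a constant and a binary symbol suffice. In the setting of [3], (R) holds because $\mathsf{diff}\langle\tau,\tau\rangle(\lambda x.\,x,\lambda x.\,x)$ provides a symbol of every type $\tau$.

Let $Z$ be the ring of differences of weights. It is a countable ordered integral domain, equal to $\mathbb Z$ for natural number weights. Let $K$ be the field of fractions of $Z[X_0,X_1,\dots]$. An element of $K$ is *nonnegative* if it is a nonnegative element of $Z$. Functions are applied to tuples componentwise.

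## 3. The Ground Level

### 3.1. A Model for Weights

We interpret a term of base type by its weight minus 1.

**Definition 3.1.** Let $M_\kappa=K$ for each base type $\kappa$, and let $M_{\tau\to\upsilon}$ consist of all functions from $M_\tau$ to $M_\upsilon$. For $\tau=\bar\tau_n\to\kappa$, define $\mathrm{wt}:M_\tau\to K$ and $\mathrm{idx}_\tau\in M_\tau$ recursively by
$$\mathrm{wt}(f)=1+nw_\lambda+f\,\mathrm{idx}_{\tau_1}\cdots\mathrm{idx}_{\tau_n},\qquad \mathrm{idx}_\tau\,\bar x=w_{\mathsf{db}}-1+\sum_i\mathrm{wt}(x_i).$$
A symbol $\mathsf f$ denotes $\bar x\mapsto w(\mathsf f)-1+\sum_i k(\mathsf f,i)\,\mathrm{wt}(x_i)$, and a leaking index denotes $\mathrm{idx}$. We write $[\![t]\!]_\rho$ for the resulting denotation of $t$ in an environment $\rho$.

**Lemma 3.2.** *If $\theta$ is grounding and $\rho(y)=[\![y\theta]\!]$ for all $y$, then $\mathcal W_{\mathsf g}(t\theta)=\mathrm{wt}([\![t]\!]_\rho)$.*

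*Proof.* For a ground normal form, this follows by induction, with every bound variable interpreted by $\mathrm{idx}$. The general case follows because denotations respect substitution and $\beta\eta$-conversion. ∎

An element of $M_\tau$ is *definable* if it is denoted by a ground term over the signature extended with constants for all affine maps
$$(x,y)\mapsto c_0+c_1x+c_2y\qquad(c_0,c_1,c_2\in K)$$
at all types $\kappa_1\to\kappa_2\to\kappa$. Scalars, subtraction, and coercions between base types are thus definable. These additions do not distinguish any more terms.

**Lemma 3.3.** *If $s\sim t$ and all values of $\rho$ are definable, then $\mathrm{wt}([\![s]\!]_\rho)=\mathrm{wt}([\![t]\!]_\rho)$.*

*Proof.* By induction on its body, a ground term of type $\kappa_1\to\kappa_2\to\kappa$ over the original signature denotes an affine map, and $c_i\ge1$ if the $i$th variable occurs. We claim that no nonzero polynomial vanishes on all triples $(c_0,c_1,c_2)$ obtained in this way at a given type.

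Let $g$ stand for terms given by (R), at the appropriate types. Since $g\,d\,d$ is heavier than $d$, the ground terms of each base type have infinitely many values. The terms $u_0=\lambda x.\,x$ and $u_{i+1}=\lambda x.\,g\,(u_i\,x)\,x$ have strictly increasing slopes. Now consider
$$\lambda x\,y.\;g\,(u_i\,x)\,(g\,(u_j\,y)\,d).$$
As $i$ and $j$ vary, $(c_1,c_2)$ ranges over a product of two infinite sets. For fixed $i$ and $j$, varying $d$ gives infinitely many $c_0$. This proves the claim.

Take terms defining the values of $\rho$ on the free variables of $s$ and $t$. Replace their affine constants by fresh variables, substitute the results into $s$ and $t$, and normalize. The fresh variables have only base type arguments. By induction on the normal forms, the difference of the two weights is therefore a polynomial in the triples that interpret these variables. By Lemma 3.2, it vanishes whenever all triples come from ground terms. Applying the claim to one triple at a time shows that it is zero. ∎

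### 3.2. Profiles

A function with base type arguments is described by a weight and one coefficient per argument. At higher types, we must also record what each argument is applied to.

**Definition 3.4.** For $\tau=\bar\tau_n\to\kappa$, define sets $A_\tau$ and $P_\tau$ recursively. Let $A_\tau=P_{\tau_1}\times\dots\times P_{\tau_n}$. A *table* $p\in P_\tau$ is a family of functions
$$p_j:A_\tau\times A_{\tau_j}\to K\qquad(1\le j\le n)$$
such that each $p_j(\bar q,\cdot)$ has finite support. A *profile* is a pair $(p,a)$ of a table and a function $a:A_\tau\to K$. An element $f\in M_\tau$ *has* this profile, written $f\Vdash(p,a)$, if
$$f\,\bar x=a(\bar q)+\sum_{j=1}^n\;\sum_{\bar r\in A_{\tau_j}}p_j(\bar q,\bar r)\,b_j(\bar r)\tag{1}$$
whenever $x_i\Vdash(q_i,b_i)$ for every $i$.

Informally, $a(\bar q)$ is the weight contributed by $f$ itself, and $p_j(\bar q,\bar r)$ counts how often the $j$th argument is applied to arguments with tables $\bar r$. At a base type, $A_\kappa$ and $P_\kappa$ are singletons, and a profile is just a value.

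Recursively, a table $p$ is *nonnegative* if for all nonnegative $\bar q$, every $p_j(\bar q,\bar r)$ is nonnegative and is zero unless $\bar r$ is nonnegative. A profile $(p,a)$ is nonnegative if $p$ is and $a(\bar q)$ is nonnegative for all nonnegative $\bar q$.

## 4. The Monomorphic Level

### 4.1. Symbolic Weights

We now turn equation (1) into syntax. The summation over $\bar r$ becomes a binder.

**Definition 4.1.** The following expressions are defined simultaneously.

- A *factor* is $\mathbf k_{y,j}(\bar E;\bar z)$. Its *head* is a variable $y:\bar\tau_n\to\kappa$, each $E_i$ is a usage of type $\tau_i$, $1\le j\le n$, and $\bar z$ are distinct variables of the argument types of $\tau_j$.
- A *tail* is $1$ or $\mathbf w_y(\bar E)$, with head $y$ and usages $\bar E$ as above.
- A *monomial* is a sequence of factors followed by a tail. Each factor binds its variables $\bar z$ in everything to its right. The tail's head must not be bound in this way.
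- A *polynomial* is a finite $Z$-linear combination of monomials.
- A *usage* of type $\bar\tau\to\kappa$ is $\Lambda\bar x.\,Q$, where $\bar x:\bar\tau$ are bound in the polynomial $Q$ and every monomial of $Q$ has a tail headed by some $x_i$.

Expressions are taken up to renaming of bound variables and reordering of factors. Thus, two monomials are equal if there is a bijection between their factors such that, once corresponding factors bind the same tuples of fresh variables, corresponding factors are equal and so are the tails.

**Definition 4.2.** A *valuation* $\xi$ maps variables to profiles. Values of polynomials are defined by linearity from $1|_\xi=1$ and, where $\xi(y)=(p,a)$,
$$\mathbf w_y(\bar E)|_\xi=a(\bar E|_\xi),\qquad \bigl(\mathbf k_{y,j}(\bar E;\bar z)\,m\bigr)|_\xi=\sum_{\bar r}p_j(\bar E|_\xi,\bar r)\cdot m|_{\xi[\bar z\mapsto(\bar r,0)]}.$$
The value of $\Lambda\bar x.\,Q$ is the table $p'$ such that, for all $\bar q$ and $\bar b$,
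$$Q|_{\xi[\bar x\mapsto(\bar q,\bar b)]}=\sum_j\sum_{\bar r}p'_j(\bar q,\bar r)\,b_j(\bar r).\tag{2}$$

Inductively, the value of a usage depends only on the tables in $\xi$. The left-hand side of (2) is therefore a finite linear combination of values $b_j(\bar r)$, with points and coefficients independent of $\bar b$. Hence $p'$ exists and is unique. The value of a monomial is a finite sum of products, taken over the assignments of tables to its bound variables, so it does not depend on the order of the factors.

A variable in a term is *flexible* if it is free or is bound by the leading $\lambda$s of an argument of a flexible variable. All other heads, including symbols and leaking indices, are *rigid*. A *flexible argument* is an argument of a flexible variable.

**Definition 4.3.** The *symbolic weight* $\mathcal W$ is defined together with a polynomial $\mathcal V(u)$ for each subterm $u$ of base type:
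$$\begin{aligned}
\mathcal W(\lambda\bar x_n.\,u)&=1+nw_\lambda+\mathcal V(u)\\
\mathcal V(h\,\bar t)&=w(h)-1+\textstyle\sum_i k(h,i)\,\mathcal W(t_i)&&\text{if $h$ is rigid}\\
\mathcal V(y\,\bar t)&=\mathbf w_y(\bar E)+\textstyle\sum_j\mathbf k_{y,j}(\bar E;\bar z_j)\,R_j&&\text{if $y$ is flexible.}
\end{aligned}$$
In the last equation, let $t_j=\lambda\bar z_j.\,u_j$ and split $\mathcal V(u_j)=Q_j+R_j$, where $Q_j$ collects the monomials whose tails are headed by a variable of $\bar z_j$. We call $E_j=\Lambda\bar z_j.\,Q_j$ the *usage* and $R_j$ the *remainder* of $t_j$. The factor is prefixed to every monomial of $R_j$.

All coefficients in $\mathcal W(t)$, at any depth, are nonnegative. An argument of base type has the usage $\Lambda.\,0$, which we omit, as we do unused binders in factors. If all arguments have base type, we obtain
$$\mathcal W(y\,\bar t)=1+\mathbf w_y+\sum_j\mathbf k_{y,j}\,(\mathcal W(t_j)-1),$$
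which is the formula of [3, Definition 4.3] when $w_{\mathsf{db}}=1$.

### 4.2. Soundness

**Lemma 4.4.** *Suppose that $\rho$ maps rigid variables to $\mathrm{idx}$ and that $\rho(y)\Vdash\xi(y)$ for flexible $y$.*

1. *$[\![u]\!]_\rho=\mathcal V(u)|_\xi$ for every subterm $u$ of base type.*
2. *$\mathrm{wt}([\![t]\!]_\rho)=\mathcal W(t)|_\xi$ if $t$ is the whole term or an argument of a rigid head.*
3. *If $t=\lambda\bar z.\,u$ is a flexible argument with usage $E$ and remainder $R$, then $[\![t]\!]_\rho\Vdash(E|_\xi,a)$, where $a(\bar q)=R|_{\xi[\bar z\mapsto(\bar q,0)]}$.*

*Proof.* By simultaneous induction. Claim 2 follows from claim 1 for the body and the definition of $\mathrm{wt}$.

For claim 3, let $E=\Lambda\bar z.\,Q$ and $x_i\Vdash(q_i,b_i)$. By claim 1,
$$[\![t]\!]_\rho\,\bar x=(R+Q)|_{\xi[\bar z\mapsto(\bar q,\bar b)]}.$$
No tail of $R$ is headed by a $z_i$, so $R$ evaluates to $a(\bar q)$. Applying (2) to $Q$ yields (1).

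For claim 1 with a rigid head, use claim 2 and Definition 3.1. With a flexible head $y$, apply (1) to $\rho(y)$ and the profiles that claim 3 provides for the arguments. The result is the value of the last line of Definition 4.3. ∎

**Theorem 4.5.** *For every grounding substitution $\theta$, there is a valuation $\xi$ such that $\mathcal W_{\mathsf g}(t\theta)=\mathcal W(t)|_\xi$ for all $t$, and every monomial of $\mathcal W(t)$ has a nonnegative value.*

*In particular, if $\mathcal W(t)-\mathcal W(s)$ has no negative coefficient, then $\mathcal W_{\mathsf g}(t\theta)\ge\mathcal W_{\mathsf g}(s\theta)$. The inequality is strict if in addition the coefficient of $1$ is positive.*

*Proof.* By induction on Definition 4.2, an expression with nonnegative coefficients at all depths has a nonnegative value under nonnegative profiles. Regarding the ground term $y\theta$ as a flexible argument, we therefore obtain from Lemma 4.4(3) a nonnegative profile $\xi(y)$ of $[\![y\theta]\!]$. Now apply Lemmas 3.2 and 4.4(2). ∎

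The stability proof for the monomorphic λKBO [3, Theorem 4.10] requires of weight comparisons only that ground instances inherit them. The test in Theorem 4.5 can thus serve as the order's weight comparison.

### 4.3. Completeness

To separate distinct polynomials, we construct profiles that record the history of an evaluation in a product of indeterminates. Fix an integer $N\ge1$ and a function $H$ from finite tuples over $K$ to $K$. Abbreviate $H(0,\nu,i)$ to $\nu.i$.

**Definition 4.6.** By recursion on $\tau$, we define a profile $(p^\nu,a^\nu)$ for each $\nu\in K$ and a function $\mathrm{code}:P_\tau\to K$. Write $\bar p^{\,\nu}$ for $(p^{\nu.1},p^{\nu.2},\dots)$, with the length and types required by the context. With $c$ ranging over $1,\dots,N$, let
$$\begin{aligned}
a^\nu(\bar q)&=H(3,\nu,\mathrm{code}(\bar q))\\
p^\nu_j(\bar q,\bar r)&=\sum_{c\,:\;\bar p^{\,\gamma_c}=\bar r}\gamma_c&&\text{where }\gamma_c=H(1,c,\nu,j,\mathrm{code}(\bar q))\\
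\mathrm{code}(p)&=H(2,e_1,\dots,e_N)&&\text{where }e_c=\sum_j\sum_{\bar r}p_j(\bar p^{\,c},\bar r)\,a^{c.j}(\bar r).
\end{aligned}$$

All recursive uses are at smaller types. A map $\mu$ from variables to $K$ induces the valuation $y\mapsto(p^{\mu(y)},a^{\mu(y)})$, which we also call $\mu$. Let $\mu[\bar z:\nu]$ extend $\mu$ by $z_i\mapsto\nu.i$. Definition 4.2 gives
$$\mathbf w_y(\bar E)|_\mu=H(3,\mu(y),\mathrm{code}(\bar E|_\mu)),\tag{3}$$
$$\bigl(\mathbf k_{y,j}(\bar E;\bar z)\,m\bigr)|_\mu=\sum_{c=1}^N\gamma_c\cdot m|_{\mu[\bar z:\gamma_c]},\quad\gamma_c=H(1,c,\mu(y),j,\mathrm{code}(\bar E|_\mu)),\tag{4}$$
$$\mathrm{code}\bigl((\Lambda\bar x.\,Q)|_\mu\bigr)=H\bigl(2,Q|_{\mu[\bar x:1]},\dots,Q|_{\mu[\bar x:N]}\bigr).\tag{5}$$
In (4), the second components of the profiles of $\bar z$ are irrelevant, because no $z_i$ heads the tail.

For the next lemma, let $H$ be injective with values among the indeterminates $X_i$. This is possible because $K$ is countable. A *name of color $c$* is an element $c.i$, with $0\le c\le N$, or an element $H(1,c,\dots).i$. By injectivity, a name has only one color. A *naming* is an injective map from finitely many variables to names. A color in $\{1,\dots,N\}$ is *unused* if no name in the naming's range has it.

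We bound the number of colors needed by a *rank*. The rank of a monomial is its number of factors plus the maximal rank of the usages in its factors and tail. The rank of a polynomial is the maximal rank of its monomials. The rank of $\Lambda\bar x.\,Q$ is one more than that of $Q$. Empty maxima are 0.

**Lemma 4.7.** *Let $\mu$ be a naming with at least $d$ unused colors. For expressions of rank at most $d$ whose free variables are named by $\mu$:*

1. *Usages $E,E'$ of the same type are equal if $\mathrm{code}(E|_\mu)=\mathrm{code}(E'|_\mu)$.*
2. *Polynomials $Q,Q'$ are equal if $Q|_\mu=Q'|_\mu$.*

*Proof.* By strong induction on $d$, proving claim 1 before claim 2.

*Claim 1.* Let $E=\Lambda\bar x.\,Q$ and $E'=\Lambda\bar x.\,Q'$ with $\bar x$ fresh. Then $d\ge1$. For an unused color $c$, the map $\mu[\bar x:c]$ is a naming with at least $d-1$ unused colors. By (5) and the injectivity of $H$, the polynomials $Q$ and $Q'$ have the same value under it. The induction hypothesis gives $Q=Q'$.

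*Claim 2.* For a monomial $m=F_1\cdots F_r\,T$, unfolding (3) and (4) gives
$$m|_\mu=\sum_{\bar c\in\{1,\dots,N\}^r}X(m,\bar c).$$
Here $X(m,\bar c)$ is a product of one indeterminate $\gamma^{(l)}=H(1,c_l,\dots)$ for each factor $F_l$ and, unless $T=1$, one indeterminate $H(3,\dots)$. Call $\bar c$ *fresh* if its entries are distinct unused colors. We show, for monomials of rank at most $d$:

> $(*)$ If $\bar c$ is fresh and $X(m,\bar c)=X(m',\bar c')$, then $m=m'$.

The $\gamma^{(l)}$ are distinct. By unique factorization, $m'$ has exactly $r$ factors, and exactly one of them, say $F'_l$, contributes $\gamma^{(l)}$. By injectivity of $H$, the factors $F_l$ and $F'_l$ have the same index $j$, equally named heads, and equal codes for their usages.

By induction on $l$, their heads also have the same type. Indeed, if the common name lies in the range of $\mu$, then by freshness both heads are the same free variable. Otherwise, the name is $\gamma^{(l')}.i$ with $l'<l$, and the heads are the $i$th variables bound by $F_{l'}$ and $F'_{l'}$, whose types agree by induction.

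We may therefore rename so that $F_l$ and $F'_l$ bind the same variables. Both evaluations then use a common naming $\mu^+$, which extends $\mu$ and leaves at least $d-r$ colors unused. Corresponding heads are equal. Corresponding usages have the same type, the same code under $\mu^+$, and rank at most $d-r$, so they are equal by claim 1. The tails are either both $1$ or equal by the same argument. This proves $(*)$.

Now suppose $m$ has a coefficient $e\ne0$ in $Q-Q'$. It has at most $d$ factors, so a fresh $\bar c$ exists. By $(*)$, no other monomial contributes $X(m,\bar c)$ to $(Q-Q')|_\mu\in Z[X_0,X_1,\dots]$. The coefficient of $X(m,\bar c)$ is thus a positive integer multiple of $e$, and $Q|_\mu\neq Q'|_\mu$. ∎

To realize the profiles by terms, we need a different kind of $H$.

**Lemma 4.8.** *Suppose that, on the tuples of each length, $H$ is a polynomial function over $K$. Then each $(p^\nu,a^\nu)$ is a profile of a definable element.*

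*Proof.* We suppress coercions between base types. Represent $c\in K$ by $\hat c=(x\mapsto cx)\in M_{\kappa\to\kappa}$. Each $\hat c$ is definable. Sums of represented scalars are computed pointwise, and products by composition. Hence, for each tuple length, $H$ is computed on representations by a definable function.

By recursion on $\tau=\bar\tau_n\to\kappa$, we construct definable functions $G$ and $C$ such that
$$G\,\hat\nu\,e\Vdash(p^\nu,\,e\cdot a^\nu)\ \text{ for all }\nu,e\in K,\qquad C\,f=\widehat{\mathrm{code}(p)}\ \text{ whenever }f\Vdash(p,a).$$
The lemma follows by taking $e=1$. Write $\bar G(\nu,e)$ for the tuple of the elements $G\,\widehat{\nu.i}\;e$.

Given $\hat\nu$ and arguments $x_i\Vdash(q_i,b_i)$, we can use the $C\,x_i$ to compute representations of $a^\nu(\bar q)$ and of $\gamma_{j,c}=H(1,c,\nu,j,\mathrm{code}(\bar q))$. Using these computations, put
$$G\,\hat\nu\,e\,\bar x=\widehat{a^\nu(\bar q)}\;e+\sum_{j=1}^n\sum_{c=1}^N\hat\gamma_{j,c}\bigl(x_j\,\bar G(\gamma_{j,c},0)\bigr).$$
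By (1) and the induction hypothesis, $x_j\,\bar G(\gamma,0)=b_j(\bar p^{\,\gamma})$. The displayed equation is therefore (1) for the required profile.

For $C$, let $f\Vdash(p,a)$. Two applications of (1) give
$$f\,\bar G(c,e)-f\,\bar G(c,0)=e\cdot\sum_j\sum_{\bar r}p_j(\bar p^{\,c},\bar r)\,a^{c.j}(\bar r)=e\cdot e_c.$$
Abstracting over $e$ defines $\hat e_c$. From $\hat e_1,\dots,\hat e_N$ we compute the representation of $H(2,e_1,\dots,e_N)$. ∎

**Theorem 4.9.** *Assume (R). For monomorphic terms $s$ and $t$, we have $s\sim t$ if and only if $\mathcal W(s)=\mathcal W(t)$.*

*Proof.* If the symbolic weights are equal, Theorem 4.5 gives $s\sim t$.

Suppose they differ. Let $N\ge1$ bound their ranks, take $H$ injective as above, and name the free variables by $\mu(y_i)=0.i$. By Lemma 4.7, $\mathcal W(s)|_\mu\ne\mathcal W(t)|_\mu$.

Equations (3)–(5) compute these two values by a finite recursion, which consults $H$ at finitely many tuples. By interpolation, we can replace $H$ by a function that is polynomial on each tuple length and agrees with $H$ at these tuples. The two values are unchanged. Lemma 4.8 now gives an environment $\rho$ of definable elements having the profiles prescribed by $\mu$. By Lemma 4.4, $\mathrm{wt}([\![s]\!]_\rho)\ne\mathrm{wt}([\![t]\!]_\rho)$, and by Lemma 3.3, $s\not\sim t$. ∎

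## 5. The Polymorphic Level

Now let terms contain type variables. Then $s\sim t$ means that $s\sigma\sim t\sigma$ for every substitution $\sigma$ of ground types for type variables. Such a substitution can cause $\eta$-expansion. Like [3], we restrict the coefficients of the added arguments:

> **(K)** $k(\mathsf f,i)=1$ if $i$ exceeds the number of curried arguments in the declared type of $\mathsf f$.

Fix a ground base type $\kappa$, let $\delta=(\kappa\to\kappa)\to\kappa$, and put
$$\upsilon_0=\delta\to\kappa,\quad\upsilon_1=\delta\to\kappa\to\kappa,\quad\upsilon_2=\delta\to(\kappa\to\kappa)\to\kappa,\quad\upsilon_3=\delta\to\delta\to\kappa.$$
A *test substitution* maps all type variables to $\upsilon_0$, except that it may map one of them to $\upsilon_1$, $\upsilon_2$, or $\upsilon_3$. For $m$ type variables, there are $3m+1$ test substitutions.

To show that these suffice, we describe all the polynomials $\mathcal W(t\sigma)$ by a single schema. Let $\lambda\bar x.\,u$ be the whole term or an argument, where $\bar x$ may be empty and $u$ has a variable type $\alpha$. Instantiation appends variables $b_1,b_2,\dots$ to $\bar x$ and their $\eta$-long forms to the arguments of $u$. We represent these variables by one *block* $b$, which is flexible if $\lambda\bar x.\,u$ is a flexible argument and rigid otherwise.

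**Definition 5.1.** *Schemas* extend the expressions of Definition 4.1 as follows. A factor or $\Lambda$ binds a block after its ordinary variables if the corresponding result type is a variable. For a head with variable result type, the list of usages ends with an entry $B$ that stands for the usages of the added arguments. This entry is $b$ for a flexible block $b$ and $*$ for a rigid block. There are also six new kinds of tail:

| Tail | Meaning under $\sigma$ |
|---|---|
| $\mathbf l_\alpha$ | the weight of the added $\lambda$s |
| $\mathbf h_\alpha$ | the number $\sum_i\mathcal W(b_i)$ for a rigid block |
| $\mathbf c_\alpha$ | the constant part of $\sum_i\mathcal W(b_i)$ for a flexible block |
| $\mathbf e_b$ | the part $\sum_i\mathbf w_{b_i}(\dots)$ of that sum |
| $\mathbf f_b$ | the rest of that sum |
| $\mathbf x_y(\bar E,B)$ | the sum of $\mathbf k_{y,j}(\bar E,B;\bar z_j)\,R_j$ over the added arguments $j$ |

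Here $b_i$ is taken in $\eta$-long form. Each monomial of $\mathbf f_b\sigma$ begins with a factor headed by some $b_i$. In $\mathbf f_b$ and $\mathbf x_y$, the subscript may be bound by a factor. We call the tails $1,\mathbf l_\alpha,\mathbf h_\alpha,\mathbf c_\alpha$ *numeric*.

The schema $\mathcal W(t)$ follows Definition 4.3, with these additions when the body $u$ has type $\alpha$ and block $b$. The first equation gains $\mathbf l_\alpha$. The second gains $\mathbf h_\alpha$ if $b$ is rigid and $\mathbf c_\alpha+\mathbf e_b+\mathbf f_b$ otherwise. The third gains $\mathbf x_y(\bar E,B)$. When a flexible argument with block $b$ is split, the monomials with tails $\mathbf e_b$ and $\mathbf x_y(\bar E,b)$ go into its usage.

Under $\sigma$, these last two kinds of tail expand to monomials whose tails are headed by variables of $b$. All other new tails expand to monomials with tail $1$. Splitting therefore commutes with instantiation, and induction on $t$ using (K) gives
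$$\mathcal W(t)\sigma=\mathcal W(t\sigma).\tag{6}$$

**Lemma 5.2.** *Let $\sigma$ be a test substitution, and fix the free variables, with their polymorphic types, and the free blocks.*

1. *For a schematic monomial $m$, we have $m\sigma\ne0$. Any monomial occurring in $m\sigma$ determines $m$, except for the choice among numeric tails.*
2. *A schematic usage $E$ of a given polymorphic type is determined by $E\sigma$.*

*Proof.* By simultaneous induction on the nesting of usages. The body of a usage has no numeric tails. By claim 1, distinct monomials in such bodies expand to disjoint nonempty sets of monomials, which gives claim 2.

For claim 1, note that the first variable $b_1$ of each block has type $\delta$. Numeric tails have positive values. The expansions of $\mathbf e_b$ and $\mathbf x_y(\bar E,b)$ contain a monomial whose tail is headed by $b_1$. Those of $\mathbf f_b$ and $\mathbf x_y(\bar E,*)$ contain a factor followed by the remainder of the $\eta$-long form of a rigid variable, of type $\kappa\to\kappa$ and $\delta$ respectively. Since this variable takes an argument, the remainder has a positive constant part. There is no cancellation, so $m\sigma\ne0$.

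Consider a monomial of $m\sigma$. Working from left to right, call a factor *old* if its head has been assigned a polymorphic type and its index refers to an argument present in that type. The variables bound by an old factor inherit polymorphic types from that argument, and any surplus variables form a block. All other factors are *new*. This classification is independent of the order of the factors, and the old factors are exactly the instances of the factors of $m$.

The usages of the old factors are determined by claim 2. So is each entry $B$: the first added usage is closed if $B=*$ and contains $b_1$ free if $B=b$. It remains to recover the tail.

- If some new factor has a head with an assigned polymorphic type, the tail is $\mathbf x_y(\bar E,B)$, and its data can be read from that factor in the same way.
- Otherwise, if there is a new factor, the tail is $\mathbf f_b$, where $b$ is the block containing the head of the first new factor.
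- Otherwise, a tail headed by $b_i$ comes from $\mathbf e_b$, a tail headed by an ordinary variable comes from the corresponding $\mathbf w$ tail, and the tail $1$ comes from a numeric tail. ∎

**Theorem 5.3.** *Assume (R) and (K). Polymorphic terms satisfy $s\sim t$ if and only if $s\sigma\sim t\sigma$ for every test substitution $\sigma$.*

*Proof.* Only sufficiency needs proof. Let $D=\mathcal W(t)-\mathcal W(s)$. By Theorem 4.9 and (6), $D\sigma=0$ for every test substitution. By Lemma 5.2, all monomials of $D$ have numeric tails. Group them according to the monomial obtained by replacing the tail by $1$. Each group gives an affine expression in the $\mathbf l_\alpha,\mathbf c_\alpha,\mathbf h_\alpha$, which by the same lemma vanishes under every test substitution.

Suppose $\alpha\sigma$ has $n$ arguments, these have $n'$ arguments in total, and $\alpha\sigma$ contains $e$ arrows. Then
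$$\mathbf l_\alpha\sigma=nw_\lambda,\qquad\mathbf c_\alpha\sigma=n+n'w_\lambda,\qquad(\mathbf l_\alpha+\mathbf h_\alpha)\sigma=e\,(w_\lambda+w_{\mathsf{db}}).$$
This linear transformation of $(n,n',e)$ is invertible over $K$. For $\upsilon_0,\dots,\upsilon_3$, the triples are $(1,1,3)$, $(2,1,4)$, $(2,2,5)$, and $(2,2,6)$, which are affinely independent. The test substitutions thus give $3m+1$ affinely independent points of $K^{3m}$, and every group is zero. Hence $D=0$. By (6) and Theorem 4.9, $s\sigma\sim t\sigma$ for all $\sigma$. ∎

## 6. Examples

All argument coefficients below are 1, and so are all weights except in the first example. Let $I=\Lambda x.\,\mathbf w_x$ and $O=\Lambda x.\,0$.

**Example 6.1.** The clause in [3, Example 6.3] contains the terms
$$y\,(\lambda x.\,\mathsf a\,x),\qquad y\,(\lambda x.\,\mathsf f\,(\mathsf{sk}(y)\,x)),\qquad y\,(\lambda x.\,x).$$
The weight function of [3] gives them three unrelated indeterminates. Here, all three arguments have usage $I$. The symbolic weights are $1+\mathbf w_y(I)+c\,\mathbf k_{y,1}(I)$, where $c$ is $w(\mathsf a)$, $w(\mathsf f)+w(\mathsf{sk})$, and $0$, respectively. If $w(\mathsf a)\ge w(\mathsf f)+w(\mathsf{sk})$, Theorem 4.5 shows that the first term is at least as heavy as the others in every instance.

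**Example 6.2.** For a constant $\mathsf c:\kappa$, we have
$$\mathcal W(y\,(\lambda x.\,x))=1+\mathbf w_y(I),\qquad\mathcal W(y\,(\lambda x.\,\mathsf c))=1+\mathbf w_y(O).$$
The normalization function of [3, Definition 4.2] identifies the two arguments, because $x$ and $\mathsf c$ weigh the same. It consequently makes $\mathsf f\,(y\,(\lambda x.\,\mathsf c))$ heavier than $y\,(\lambda x.\,x)$. Yet $y\mapsto\lambda z.\,z\,(\mathsf f\,(\mathsf f\,\mathsf c))$ turns these terms into $\mathsf f\,\mathsf c$ and $\mathsf f\,(\mathsf f\,\mathsf c)$. With that normalization, the order is not stable under substitution.

**Example 6.3.** Consider the closed terms
$$M=\lambda g\,x.\;g\,(g\,x\,(g\,x\,x))\,(g\,x\,x),\qquad M'=\lambda g\,x.\;g\,(g\,x\,x)\,(g\,(g\,x\,x)\,x).$$
Write $k_i$ for $\mathbf k_{g,i}$. As flexible arguments, both have remainder 0 and usage
$$\Lambda g\,x.\;(1+k_1+k_2+k_1k_2)\,\mathbf w_g+(k_1^2+k_1k_2+k_2^2+k_1^2k_2+k_1k_2^2)\,\mathbf w_x.$$
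Hence $y\,M\sim y\,M'$.

**Example 6.4.** For $y:((\kappa\to\kappa)\to\kappa)\to\kappa$ and $E=\Lambda z.\,\mathbf w_z$,
$$\mathcal W\bigl(y\,(\lambda z.\,z\,(\mathsf f\,\mathsf c))\bigr)=1+\mathbf w_y(E)+\mathbf k_{y,1}(E;z)\,\mathbf k_{z,1}.$$
The last monomial counts the copies of $\mathsf f$. Its binder sums the slopes of all the functions that $y$ supplies for $z$.

## 7. A Polynomial-Time Algorithm

Two obstacles stand in the way of using Theorem 4.9 efficiently. Definition 4.3 duplicates usages at every level of nesting, so we must avoid writing polynomials out. In addition, equality of monomials asks for a bijection between factors. We show that this is an isomorphism problem for forests.

### 7.1. Monomials as Forests

Fix monomorphic terms $s,t$ with distinct bound variables. Order the variables by putting the free ones first and the bound ones in the textual order of their binders. A *node* is an occurrence of a subterm $y\,\bar t$ with flexible head.

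Let $v$ be an occurrence of a base type subterm inside another such occurrence $u$, possibly $u$ itself. The *path monomial* $m(u,v)$ has a factor $\mathbf k_{y,j}(\bar E;\bar z_j)$ for each node on the path from $u$ to $v$, excluding $v$, where $j$ is the argument that the path enters. Its tail is $\mathbf w_y(\bar E)$ if $v$ is a node with head $y$ and usages $\bar E$, and $1$ otherwise. Its *multiplicity* is the product of the argument coefficients passed at rigid heads. If $v=h\,\bar t$ has a rigid head, this is further multiplied by
$$w(h)-1+\sum_i k(h,i)\,(1+n_iw_\lambda),$$
where $t_i$ has $n_i$ leading $\lambda$s.

By induction on Definition 4.3, $\mathcal V(u)$ is the sum of the $m(u,v)$, with these multiplicities, over all $v$ except the nodes whose head is bound inside $u$. For a flexible argument $\lambda\bar z.\,u$, the body of the usage is the sum over the nodes headed by a variable of $\bar z$. These summands have positive multiplicities, so none of them cancels.

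The *support* $S(v)$ of a node consists of its head and the free variables of its arguments' usages. It is the set of free variables of any factor or tail that $v$ contributes. Every variable in $S(v)$ is in scope at $v$ and heads some node within $v$.

**Lemma 7.1.** *Let $x,z\in S(v)$. Suppose that $z$ is bound by the leading $\lambda$s of an argument of the node $v'$ and that $x$ is free or bound outside $v'$. Then $x\in S(v')$.*

*Proof.* Let $\lambda\bar z.\,u$ be that argument, and let $v''$ be a node within $v$ headed by $z$. The monomial $m(u,v'')$ occurs in the usage of $\lambda\bar z.\,u$. Since $v$ contributes one of its factors or its tail, $x$ is free in it. As $x\notin\bar z$, it is free in the usage. ∎

The vertices of the *forest* of a path monomial are its factors and its tail. The parent of a vertex is the factor that binds the greatest variable of its support. If there is no such factor, the vertex is a root, as is the tail $1$. By Lemma 7.1 and induction along the path, every variable in a vertex's support is either free in the monomial or bound by an ancestor of the vertex. The *address* of a bound variable at a vertex consists of the distance to that ancestor and the variable's position in its tuple. A free variable is its own address.

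Call the usages of two flexible arguments *similar* if they have the same type and an order-preserving, type-preserving bijection between their free variables turns one into the other. There is at most one such bijection, and similarity is an equivalence relation. Label each vertex with

- its kind: a factor with index $j$, a $\mathbf w$ tail, or the tail $1$;
- the address of its head;
- for each of its usages, the similarity class and the list of addresses of the free variables, taken in increasing order of the variables.

**Lemma 7.2.** *Let $m=m(u,v)$ and $m'=m(u',v')$. Let $\pi$ be an order-preserving, type-preserving injection from the free variables of $m$ to variables in scope at $u'$. Then $m\pi=m'$ if and only if the labeled forests are isomorphic after $\pi$ is applied to the free addresses of $m$.*

*Proof.* Suppose the forests are isomorphic. By induction from the roots, corresponding heads have the same type. We can thus extend $\pi$ to a renaming $\pi^+$ that matches the tuples bound by corresponding factors. It matches variables with corresponding addresses. For each pair of corresponding usages, $\pi^+$ therefore restricts to the order-preserving bijection between their free variables. By similarity, it turns one into the other. Hence $m\pi=m'$.

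Conversely, suppose $m\pi=m'$. This gives a bijection between the factors and a renaming $\pi^+$ that maps each support onto the corresponding support. We show that $\pi^+$ preserves the order of any two variables $x<z$ in one support. In both monomials, the free variables precede the bound ones.

*Case 1: $x$ is free in $m$.* If $z$ is also free, use the assumption on $\pi$. Otherwise, $x\pi^+$ is free and $z\pi^+$ is bound in $m'$.

*Case 2: $x$ and $z$ are bound by the same factor.* The renaming preserves their positions.

*Case 3: $x$ is bound by a factor preceding the factor $F$ that binds $z$.* By Lemma 7.1, $x$ is in the support of $F$. Thus $x\pi^+$ is in the support of the factor that binds $z\pi^+$. It is in scope at that factor, so $x\pi^+<z\pi^+$.

It follows that the bijection preserves parents, addresses, and the increasing lists of free variables, and that corresponding usages are similar. ∎

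### 7.2. The Procedure

**Theorem 7.3.** *Assume (R). Let $s,t$ be given in $\eta$-long $\beta$-normal form with their types, and let the weights and coefficients be natural numbers given in binary. Then $s\sim t$ is decidable in polynomial time for monomorphic terms and, under (K), for polymorphic terms. For monomorphic terms, the inequality test of Theorem 4.5 also takes polynomial time.*

*Proof.* Let $s,t$ be monomorphic, and let $n$ be the input size. There are at most $n$ flexible arguments. The usage of each is a sum of at most $n$ path monomials, each with at most $n$ vertices. We represent nested usages by pointers to their arguments. Free variables and supports are computed bottom-up by unions and deletions, which is correct because nothing cancels. The multiplicities have polynomially many bits.

We determine the similarity classes by processing the flexible arguments in order of increasing size and comparing each with all earlier ones. To compare $\Lambda\bar z.\,Q$ with $\Lambda\bar z'.\,Q'$, first check that their types agree and that the order-preserving bijection between their free variables exists and preserves types. Extend it by $\bar z\mapsto\bar z'$ to a map $\pi$, which still preserves the order.

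All usages in $Q$ and $Q'$ belong to strictly smaller arguments and have already been classified. We can therefore build the labeled forests. By Lemma 7.2, pairwise isomorphism tests group the path monomials of $Q\pi$ and $Q'$ into classes of equal monomials. Each test takes polynomial time [1]. The two usages are similar exactly if each class has the same total multiplicity on both sides.

A final grouping of this kind, with $\pi$ the identity, yields the coefficients of $\mathcal W(t)-\mathcal W(s)$. Altogether, there are $O(n^4)$ isomorphism tests on forests of polynomial size. Theorem 4.9 shows that $s\sim t$ exactly if all these coefficients are zero, and their signs settle the inequality test.

For polymorphic terms, apply Theorem 5.3. There are linearly many test substitutions, and each produces terms of polynomial size. ∎

With ordinal weights in Cantor normal form, the same procedure decides $\sim$ using polynomially many operations in $Z$.

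The theorem has a consequence for the pure calculus. Here, the size of a term is the number of $\lambda$s and variable occurrences in its $\eta$-long $\beta$-normal form.

**Corollary 7.4.** *Consider the simply typed $\lambda$-calculus with one base type and no constants. Given closed $\eta$-long $\beta$-normal terms $M,M':\tau$, it is decidable in polynomial time whether $F\,M$ and $F\,M'$ have the same size for every type $\upsilon$ and every closed $F:\tau\to\upsilon$.*

*Proof.* Take a constant $\mathsf c$ and a binary symbol $\mathsf g$, set all weights and coefficients to 1, and let $y:\tau\to\kappa$. We show that the property is equivalent to $y\,M\sim y\,M'$.

If the property holds, let $Y$ be a ground instance of $y$. Turning $\mathsf c$ and $\mathsf g$ into bound variables gives the closed term $F=\lambda x\,\mathsf c\,\mathsf g.\,Y\,x$. The sizes of $F\,M$ and $F\,M'$ exceed the weights of $Y\,M$ and $Y\,M'$ by 2, so these weights agree.

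Conversely, $\mathrm{wt}$ and $\mathrm{idx}$ are definable, by induction on types. For a closed $F$, apply Lemmas 3.3 and 3.2 with $\rho(y)=\mathrm{wt}\circ[\![F]\!]$. ∎

## 8. Conclusion

Functional arguments need not be opaque to a Knuth–Bendix order. Once indeterminates may bind variables, the weight of every instance of a monomorphic term is described exactly. Under (R), the resulting polynomials identify precisely the weight-equivalent terms, and for natural number weights they can be compared in polynomial time.

The exactness concerns equality of weights. The inequality test is only sufficient, and we do not decide whether all instances of two terms are ordered by the λKBO. We also leave open the case of signatures that violate (R), and we have not implemented the procedure.
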